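# How many thresholds does an optimal perceptron code need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lossy compression scheme of Hosaka, Kabashima and Nishimori, a Boolean message is reproduced from Ising spins by a perceptron with random patterns. We ask how many thresholds the transfer function needs in order to attain, under optimal encoding, the rate-distortion function of independent biased bits at a positive rate. One threshold is never enough: with patterns drawn independently from an arbitrary common distribution, a monotonic perceptron misses the limit by a gap that does not depend on that distribution. In particular, the storage capacity of the Ising perceptron is bounded away from one, uniformly over all pattern distributions. For Gaussian patterns we determine the minimum number of thresholds at every bias and distortion. It is two when the Almeida–Thouless condition of the original scheme holds, and three otherwise.

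## I. INTRODUCTION

Statistical mechanics has supplied information theory with codes whose decoders are remarkably simple. One of them, due to Hosaka, Kabashima and Nishimori (HKN) [1], is meant for lossy compression [2]. Each bit of the reproduced message is obtained by applying a transfer function to a random linear combination of the compressed bits.

HKN rejected the step function, which has one threshold, because it performs poorly with Gaussian patterns. They adopted a symmetric window, which has two. Their replica calculation predicts that the window attains the rate-distortion function, except possibly in a narrow region where the Almeida–Thouless (AT) condition fails. Their extrapolated simulations agreed with the limit even at a point of that region. Later work treated error exponents and approximate encoding [3], and multilayer decoders [4], by similar methods.

How much non-monotonicity does the scheme really require? A single threshold might suffice for sparse, heavy-tailed or anisotropic patterns. Two might fail even where the AT condition holds, since that condition is only local.

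What is known for one threshold mostly concerns the storage problem, which is the case of unbiased messages and zero distortion. Kim and Roche, and Talagrand, showed that the capacity is below one for the standard patterns [5]. The Krauth–Mézard value 0.833 [6] is established for Gaussian patterns by the works [7], and universality holds for independent subgaussian entries [8]. Rotationally invariant pattern matrices have been analyzed with replicas [9]. Each of these results assumes a specific class of ensembles. Our first theorem allows any pattern distribution, any bias and any distortion.

For non-monotonic functions there are second-moment results on storage capacity [10], and general variational formulas for Gaussian patterns [11, 12]. Our second theorem uses the formula of [12] and settles the resulting global optimization for all parameters. It proves the prediction of HKN wherever the AT condition holds, and shows that no function with two thresholds is optimal where the condition fails. In that region, a biased version of the reversed wedge of [13] is optimal.

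Section II fixes the framework and states the results. Section III relates compression to a planted model. Section IV treats one threshold. Section V derives a criterion for Gaussian patterns, and Sec. VI applies it to two and three thresholds. We close with a summary.

## II. PERCEPTRON CODES AND THE RATE-DISTORTION LIMIT

The message $y\in\{0,1\}^M$ has independent bits with $P(y^\mu=1)=p$. Throughout, $0\le D<p\le 1/2$. With $h$ the binary entropy in nats, the rate-distortion function is $R(D)=[h(p)-h(D)]/\ln2$. Put

$$\delta=1-2D,\qquad a=\frac{p-D}{1-2D}\in(0,\tfrac12].$$

A decoder consists of $M$ *units* $g_\mu:\{\pm1\}^N\to\{0,1\}$. In an *ensemble*, the units are random, independent of one another and of $y$. The encoder chooses $s$ uniformly among the minimizers of $\#\{\mu:g_\mu(s)\ne y^\mu\}$. We write $M\bar D$ for the mean of this minimum. A sequence of ensembles *attains the limit* at $(p,D)$ if

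$$M\to\infty,\qquad \limsup N/M\le R(D),\qquad \limsup\bar D\le D.$$

A unit is *monotonic* if it has the form $g(s)=\mathbf 1\{x\cdot s>\tau\}$ with $x\in\mathbb R^N$ and $\tau\in\mathbb R$.

**Theorem 1.** *There is $c=c(p,D)>0$ with the following property. Consider any ensemble of monotonic units in which each unit has the same law as at least one other unit. If $N/M\le R(D)+c$, then $\bar D\ge D+c$.*

The laws are otherwise unrestricted and may depend on $N$. Taking $p=1/2$ and $D=0$, and applying the bounded-differences inequality, gives a statement about storage.

**Corollary.** *There is an absolute constant $c>0$ with the following property. Let $M\ge\max\{2,N/(1+c)\}$ patterns be drawn independently from any distribution on $\mathbb R^N$ and given independent fair labels. With probability at least $1-e^{-c^2M/2}$, every $s\in\{\pm1\}^N$ misclassifies at least $cM/2$ of them.*

The *Gaussian code* with transfer function $f$ has units $g_\mu(s)=f(x^\mu\cdot s/\sqrt N)$, where the $x^\mu$ are standard Gaussian vectors. Here $f:\mathbb R\to\{0,1\}$ does not depend on $N$ and has finitely many jumps, called *thresholds*.

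Let $\phi$ and $\Phi$ be the normal density and distribution function. The window of HKN is $\mathbf 1\{|u|<k\}$, where $2\Phi(k)-1=a$. Their AT condition, with equality included, is

$$R(D)\ \ge\ \frac{[2\delta k\phi(k)]^2}{p(1-p)}. \tag{AT}$$

**Theorem 2.** *Consider Gaussian codes at $(p,D)$.*

*(i) If (AT) holds, the window attains the limit.*

*(ii) If (AT) fails, no transfer function with at most two thresholds attains it.*

*(iii) If (AT) fails, the limit is attained by the indicator of*

$$(-\ell,b)\cup(\ell,\infty),\qquad b=\Phi^{-1}(a),\quad \ell=\sqrt{b^2+2\ln2}.$$

Together with Theorem 1, this determines the minimum number of thresholds. For unbiased messages, (AT) reads $D\le D_*\approx0.335$.

## III. COMPARISON WITH A PLANTED MESSAGE

Let $x=(x^1,\dots,x^M)$ denote the random data specifying the units, and let $P$ be the law of $(x,y)$. Given a law $\nu$ on $\{\pm1\}^N$, define a second law $Q_\nu$ of $(x,y)$. Draw $s\sim\nu$ independently of $x$, and obtain $y$ from $(g_\mu(s))_\mu$ by flipping each bit independently with probability $D$. Such comparisons are familiar from soft covering and planting [14].

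We write $H$ for entropy and $\mathcal K$ for relative entropy. We use Marton's inequality [15]: if one of two laws $P_1,P_2$ on a space of $M$ coordinates, say $P_2$, is a product, and changing one coordinate changes a function by at most $\beta$, then its two means differ by at most $\beta\sqrt{M\mathcal K(P_1\|P_2)/2}$.

**Lemma 1.** *If a sequence of ensembles attains the limit, then $N/M\to R(D)$, and the law $\nu$ of the encoder's output satisfies*

$$H(\nu)=N\ln2-o(N),\qquad \mathcal K(Q_\nu\|P)=o(N).$$

*Conversely, if $\mathcal K(Q_\nu\|P)=o(M)$ for some laws $\nu$, then $\limsup\bar D\le D$.*

*Proof.* Choose $\varepsilon=\varepsilon_M>0$ tending to zero, with $\varepsilon\ge\bar D-D$ and $\varepsilon\ge N/M-R(D)$. Let $Q'$ be the planted law with flip probability $D'=D+\varepsilon$, and let $W$ be the corresponding channel. For the joint laws of $(s,x,y)$,

$$\mathcal K(P_{sxy}\|Q'_{sxy})=E_P\ln\frac{P(y)P(s|x,y)}{\nu(s)\prod_\mu W(y^\mu|g_\mu(s))}\le H(\nu)-Mh(p)+Mh(D').$$

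Hence

$$\mathcal K(P_{sxy}\|Q'_{sxy})+[N\ln2-H(\nu)]\le\Delta:=N\ln2-M[h(p)-h(D')].$$

Both terms on the left are non-negative, and $\Delta\le M[\varepsilon+h(\varepsilon)]$. This gives the claims about $N/M$ and $H(\nu)$.

The likelihood ratio of $(x,y)$ is

$$\Lambda=\sum_s\nu(s)\prod_\mu \frac{W(y^\mu|g_\mu(s))}{P(y^\mu)}.$$

Each factor of the product lies in $[\varepsilon,1/p]$. Changing one pair $(x^\mu,y^\mu)$ therefore changes $\ln\Lambda$ by at most $\beta=\ln(1/p\varepsilon)$. Given $s$, these pairs are independent under $Q'$. Apply Marton's inequality for each $s$, average over $\nu$, and use $E_P\ln\Lambda\le0$. We obtain

$$\mathcal K(Q'\|P)=E_{Q'}\ln\Lambda\le\beta\sqrt{M\Delta/2}=o(M).$$

This divergence equals $E_{Q'}[-\ln P(y)]-H_{Q'}(y|x)$. The messages with flip probabilities $D$ and $D'$ can be coupled so that each bit differs with probability $\varepsilon$. Replacing $D'$ by $D$ thus changes the two terms by at most $M\varepsilon\ln(1/p)$ and $Mh(\varepsilon)$.

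For the converse, the minimum number of errors has mean at most $MD$ under $Q_\nu$. Marton's inequality with $\beta=1$ transfers this bound to $P$. ∎

## IV. ONE THRESHOLD

A threshold function correlates with its own linear form [16], so half of a planted message should help to predict the other half. There are two obstacles. The patterns may involve arbitrarily many scales, and the encoder may use only a fraction $e^{-o(N)}$ of the words $s$. The next lemma overcomes both. Its first step is a regularized form of the rescaling of Barthe and Forster [17].

For a law $\pi$ on monotonic units, let $g_s\in L^2(\pi)$ be the function $g\mapsto g(s)$. Write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

**Lemma 2.** *There is $c_1=c_1(a)>0$ with the following property. For every $\eta>0$ there are $\epsilon>0$ and $N_0$ such that, for $N\ge N_0$ and every $\pi$, one can find at most $e^{\eta N}$ subspaces $V\subset L^2(\pi)$ of dimension at most $N+1$ for which*

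$$\max_V\|\Pi_V(g_s-a)\|\ge c_1$$

*holds for all but a fraction $e^{-\epsilon N}$ of the words $s$.*

*Proof.* There are finitely many Boolean functions on the cube, so $\pi$ has finite support. Represent each unit by a form $u(s)=x\cdot s-\tau$ that never vanishes on the cube. Split the atoms into copies of mass $\pi_i\le1/N$. Perturb their patterns, without changing the units, so that any $N$ patterns are linearly independent. It suffices to treat this split space, because averaging over copies increases neither norms nor dimensions and preserves inner products with $g_s-a$.

Let $n=\lfloor\kappa N\rfloor$, where $\kappa\in(0,1)$ is chosen at the end. We use the Hanson–Wright inequality [18]. For a vector $\zeta$ with independent centered entries bounded by 2,

$$\Pr\big(|\zeta^TB\zeta-E\zeta^TB\zeta|\ge t\big)\le2\exp\big[-c_H\min(t^2/\|B\|_F^2,\ t/\|B\|)\big],$$

where $c_H>0$ is absolute.

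*Step 1: rescaling.* Consider the function

$$(t_i)_i\ \mapsto\ \ln\det\Big(I+\sum_ie^{t_i}x_ix_i^T\Big)-n\sum_i\pi_it_i.$$

By the Cauchy–Binet formula, the determinant is a combination, with strictly positive coefficients, of the terms $\exp\sum_{i\in J}t_i$ with $|J|\le N$. The point $(n\pi_i)_i$ is interior to the convex hull of the indicators of these sets. The function therefore tends to infinity at infinity and has a minimum.

Multiply each form $u_i$ by $(e^{t_i}/n\pi_i)^{1/2}$, evaluated at the minimum. The stationarity equations become

$$x_i^T(I+A)^{-1}x_i=1,\qquad A=nE_\pi xx^T. \tag{1}$$

Thus $z=(I+A)^{-1/2}x$ is a unit vector, $E_\pi zz^T\preceq I/n$, and $\operatorname{tr}A(I+A)^{-1}=n$.

*Step 2: the fields are not all small.* We claim that, for an absolute $c_0>0$,

$$\pi\{|u(s)|>1/32\}\ge c_0 \tag{2}$$

outside a fraction $3e^{-c_Hn/512}$ of the words.

Draw $n$ units independently from $\pi$, and let $K$ be the Gram matrix of their vectors $z$. Then $E\|K\|_F^2\le2n$. Suppose that $s$ violates (2). By Markov's inequality, with probability at least $1/2$ we have $\|K\|_F^2\le8n$ and, in addition, $|u(s)|\le1/32$ on a set $J$ of at least $(1-4c_0)n$ draws.

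Now fix draws with $\|K\|_F^2\le8n$, and fix a set $J$ of that size, assuming $c_0\le1/8$. The submatrix $K_J$ has trace $|J|\ge n/2$. Its eigenvalues that are at least $1/2$ sum to at least $n/4$. By Cauchy–Schwarz, their number $r$ is at least $n/128$.

The Gram matrix of the patterns in $J$ dominates $K_J$. Their pattern matrix therefore has $r$ singular values of at least $1/\sqrt2$. Let $\Pi$ project onto the corresponding right singular vectors. If two words $s,s'$ both satisfy $|u|\le1/32$ on $J$, then

$$|\Pi(s-s')|^2\le 2n/16^2\le r.$$

For independent uniform words the left side has mean $2r$, so this has probability at most $2e^{-c_Hr}$. A single uniform word therefore satisfies the constraints with probability at most $\sqrt2e^{-c_Hn/256}$.

There are at most $e^{nh(4c_0)}$ sets $J$. Choose $c_0$ so that $h(4c_0)\le c_H/512$. Averaging over the draws proves the claim.

*Step 3: the subspaces.* The eigenvectors of $A$ with eigenvalue above 1 span a space of dimension at most $2n$. Let $s^\parallel$ be the component of $s$ in this space, and put

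$$u^\parallel=x\cdot s^\parallel-\tau,\qquad u^\perp=u-u^\parallel.$$

The remaining part $A^\perp$ of $A$ has norm at most 1 and trace at most $2n$. Hence

$$\|u^\perp\|^2=s^TA^\perp s/n\le4 \tag{3}$$

outside a fraction $2e^{-2c_Hn}$ of the words.

Let $[u^\parallel]$ be $u^\parallel$ clipped to $[-L,L]$, and put $u'=[u^\parallel]+u^\perp$. If $|u^\perp|\le L-1$, then $u'$ has the sign of $u$ and $|u'|\ge\min(|u|,1)$. If the two signs are opposite, then $|u^\perp|>L$ and $|u'|\le(u^\perp)^2/L$. For words satisfying (2) and (3), it follows that

$$\langle g_s-a,u'\rangle\ge\frac a{32}\Big(c_0-\frac4{(L-1)^2}\Big)-\frac4L\ge\frac{ac_0}{64},$$

once $L=L(a)$ is large enough.

As $s$ varies, the functions $u^\parallel$ lie in a space of dimension at most $d=2n+1$. The clipped functions thus have pseudo-dimension at most $d$. By Haussler's theorem [19], such a class with values in $[-L,L]$ contains an $L^1(\pi)$-net of radius $\varrho$ and size at most $e(d+1)(4eL/\varrho)^d$.

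Take $\varrho=ac_0/128$. For each member $\hat u$ of the net, let $V$ be spanned by $\hat u$ and the $N$ coordinates of $x$. For the member nearest to $[u^\parallel]$, the function $\hat u+u^\perp$ lies in $V$. It has norm at most $L+2$, and its inner product with $g_s-a$ is at least $\varrho$.

We may therefore take $c_1=\varrho/(L+2)$, which does not depend on $\kappa$. Finally, choose $\kappa$ so small that the net has at most $e^{\eta N}$ members. ∎

*Proof of Theorem 1.* If no such $c$ existed, some sequence of admissible ensembles would attain the limit. (Placing independent copies side by side ensures $M\to\infty$.) Let $\nu$ be given by Lemma 1.

Pair off units with equal laws. This yields disjoint index sets $I_1,I_2$ of the same size $M'\ge M/3$ and with the same average law $\pi$. Apply Lemma 2 to $\pi$. Let $T(s)$ be the index of a subspace that works for $s$, with $T=0$ on the exceptional words. Then

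$$\nu(T=0)\le\frac{N\ln2-H(\nu)+\ln2}{\epsilon N}=o(1).$$

Let $Q_t$ be the planted law conditioned on $T=t$. We have

$$\sum_t\nu(T=t)\,\mathcal K(Q_t\|P)\le\mathcal K(Q_\nu\|P)+H(T)\le\eta N+o(N). \tag{4}$$

Fix $t\ne0$ and work under $Q_t$. Let $e(g)$ be the vector of values of an orthonormal basis of the subspace with index $t$. Put

$$b(s)=\delta E_\pi[(g(s)-a)e(g)],\qquad B=E|b(s)|^2\ge\delta^2c_1^2,$$

and form the Hebbian vector $w=\sum_{\mu\in I_1}(y^\mu-p)e(g_\mu)$.

Given $s$ and the units, $y^\mu-p$ has mean $\delta(g_\mu(s)-a)$. Given $s$ alone, the summands of $w$ are independent. Hence

$$E[w|s]=M'b(s),\qquad E|w|^2\le M'^2B+M'(N+1).$$

For $\mu\in I_2$ use the predictor $w\cdot e(g_\mu)$. It satisfies

$$\sum_{\mu\in I_2}E[(y^\mu-p)\,w\cdot e(g_\mu)]=M'^2B,\qquad \sum_{\mu\in I_2}E[(w\cdot e(g_\mu))^2]=M'E|w|^2.$$

Let $\mathcal F$ be generated by all the units and by the bits in $I_1$. The chain rule, Pinsker's inequality and Cauchy–Schwarz give

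$$\mathcal K(Q_t\|P)\ge2\sum_{\mu\in I_2}E\big(E[y^\mu-p\,|\,\mathcal F]\big)^2\ge\frac{2M'^2B^2}{M'B+N+1}.$$

The right side is at least $c_2N$, where $c_2>0$ does not depend on $\eta$. This contradicts (4) when $\eta<c_2$. ∎

## V. A CRITERION FOR GAUSSIAN PATTERNS

Let $Z,Z'$ be independent standard normal variables. For an overlap $q\in[0,1]$ define

$$m=E[f(\sqrt qZ+\sqrt{1-q}Z')\,|\,Z],\qquad G(m)=h(D+\delta m)-h(D),\qquad j(q)=1-\frac{EG(m)}{G(a)}.$$

Let $C(r)$ be the capacity, in bits, of the binary-input Gaussian channel with signal-to-noise ratio $r$. Put

$$\gamma=\frac1{4\ln2}=0.36067\ldots,\qquad\Psi(q)=\sup_{r\ge0}\,[C(r)-2\gamma r(1-q)]. \tag{5}$$

**Lemma 3.** *A Gaussian code attains the limit if and only if $Ef(Z)=a$ and $j(q)\le\Psi(q)$ for all $q\in[0,1]$.*

*Proof.* The law of the patterns is invariant under sign changes of their coordinates, so the encoder's output is uniform. By Lemma 1, we must decide whether $\mathcal K(Q_\nu\|P)=o(N)$ for uniform $\nu$ and $M/N\to\alpha=\ln2/G(a)$.

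Theorem 1 of [12] covers Gaussian patterns, independent $\pm1$ weights, and integer outputs that depend almost everywhere continuously on the field and on independent noise. In our notation it states that, under $Q_\nu$,

$$-\frac1NH(y|x)\ \to\ \sup_{q\in[0,1]}\big[-\alpha Eh(D+\delta m)-\Psi(q)\ln2\big].$$

Consequently $\mathcal K(Q_\nu\|P)/N$ tends to

$$\sup_q\big[\alpha E\,\mathcal K(D+\delta m\,\|\,p)-\Psi(q)\ln2\big],$$

where the divergence is between Bernoulli laws. At $q=0$ the bracket is positive unless $Ef(Z)=a$. If $Ef(Z)=a$, the bracket equals $[j(q)-\Psi(q)]\ln2$, which vanishes at $q=0$. ∎

From now on assume $Ef(Z)=a$, and write

$$t=m-a,\qquad v=m(1-m),\qquad v_0=a(1-a),\qquad \xi(q)=\frac{Et^2}{v_0}=1-\frac{Ev}{v_0}.$$

Suppose that $f$ jumps by $\epsilon_i=\pm1$ at the points $z_i$. Expansion in Hermite polynomials gives

$$\xi(q)=\sum_{n\ge1}W_nq^n,\qquad W_n=\frac1{v_0\,n!}\Big[\sum_i\epsilon_i\phi(z_i)He_{n-1}(z_i)\Big]^2,\qquad\sum_nW_n=1. \tag{6}$$

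With $\theta=\arccos q$, Plackett's identity [20] gives

$$1-\xi(q)=\frac1{2\pi v_0}\int_0^\theta\sum_{i,l}\epsilon_i\epsilon_l\exp\Big(-\frac{z_i^2-2z_iz_l\cos\omega+z_l^2}{2\sin^2\omega}\Big)d\omega. \tag{7}$$

The next lemma bounds $j$ in terms of $\xi$, uniformly in $D$.

**Lemma 4.** *We have $j\le\frac{1+a}{3a}\,\xi$. If $v\le v_1$ everywhere, where $v_0\le v_1\le1/4$, then also $1-j\ge(v_0/v_1)^{1/3}(1-\xi)$.*

*Proof.* We can write $G(m)=\tilde G(v)$, where $\tilde G(0)=0$ and

$$\tilde G'(v)=2\delta^2U(\chi),\qquad\chi=\delta^2(1-4v),\qquad U(\chi)=\sum_{n\ge0}\frac{\chi^n}{2n+1}.$$

Thus $\tilde G$ is concave. Moreover,

$$4\delta^2v\,U'\le(1-\chi)U'=\sum_n\frac{\chi^n}{(2n+1)(2n+3)}\le\frac U3.$$

Hence $v^{1/3}\tilde G'$ is non-decreasing, and so $v\tilde G'\ge\frac23\tilde G$. It follows that

$$\tilde G(v)\ge\frac v{v_1}\tilde G(v_1)\ge\frac v{v_1}\Big(\frac{v_1}{v_0}\Big)^{2/3}\tilde G(v_0).$$

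Taking expectations proves the second claim.

For the first, Taylor's formula gives $G(a)+G'(a)t-G(m)=t^2\Omega(m)$, with

$$\Omega(m)=\int_0^1\frac{(1-\omega)\,\delta^2\,d\omega}{D(1-D)+\delta^2v_\omega},\qquad v_\omega=(a+\omega t)(1-a-\omega t).$$

Therefore

$$j=E[t^2\Omega(m)]/G(a). \tag{8}$$

The function $\Omega$ is convex. Comparing the integrands shows that $\Omega(1)\le\Omega(0)$, because $a\le1/2$. Hence

$$\Omega(m)\le\Omega(0)=\frac{G(a)-aG'(a)}{a^2}.$$

Inserting $aG'(a)\ge\frac23\frac{1-2a}{1-a}G(a)$ proves the first claim. ∎

We next bound $\Psi$. Put $F(q)=2[(1-q^2)^{-1/2}-1]=q^2+\frac34q^4+\cdots$.

**Lemma 5.** *As $q\to0$, $\Psi(q)\sim\gamma q^2$. Moreover:*

*(a) $\Psi\ge\gamma q^2(1+\frac49q+\frac29q^2)$ on $[0,1]$;*

*(b) $\Psi\ge\gamma F$ on $[0,0.7]$, and $\Psi\ge0.368F$ on $[0.05,0.7]$;*

*(c) $1-\Psi\le0.9\,\theta$ for $q\in[0.7,1]$.*

*Proof.* By the I-MMSE relation [21],

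$$\frac{C'(r)}{2\gamma}=e^{-r/2}E\operatorname{sech}(\sqrt rZ)\ge\frac{e^{-r/2}}{\sqrt{1+r}}\ge\frac{3-r}{3+2r}.$$

The first inequality uses $\cosh z\le e^{z^2/2}$. The second follows, for $r<3$, by comparing logarithmic derivatives. Inserting this in (5) gives

$$\Psi(q)\ge2\gamma\int_0^q\frac{\omega\,d\omega}{1-2\omega/3},$$

which implies (a). The bound $C(r)\le\frac12\log_2(1+r)$ gives $\Psi\le2\gamma[-q-\ln(1-q)]$, and the asymptotics follow.

We now use four values of the one-dimensional integral $C(r)$. For $r=1,\ 1.5,\ 2,\ 3$ they are approximately $0.486,\ 0.623,\ 0.721,\ 0.845$. We round them down to $0.48,\ 0.62,\ 0.72,\ 0.84$, and each then gives a linear lower bound in (5).

In each row of the following table, the difference between the required bound and the available one is convex. In the first row this holds after division by $q^2$, and in the last two it holds as a function of $\theta$. Only the endpoints therefore need checking.

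| Range | Bound used | Quantities compared | Left end | Right end |
|---|---|---|---|---|
| $0.05\le q\le0.5$ | (a) | $0.368F$ and the bound, over $\gamma q^2$ | $1.0223<1.0227$ | $1.263<1.277$ |
| $0.5\le q\le0.6$ | $r=1$ | $0.368F$ and the bound | $0.114<0.119$ | $0.184<0.191$ |
| $0.6\le q\le0.7$ | $r=1.5$ | $0.368F$ and the bound | $0.184<0.187$ | $0.2947<0.2953$ |
| $0.6\le\theta\le\arccos0.7$ | $r=2$ | one minus the bound, and $0.9\theta$ | $0.532<0.540$ | $0.713<0.715$ |
| $0.3\le\theta\le0.6$ | $r=3$ | one minus the bound, and $0.9\theta$ | $0.257<0.270$ | $0.538<0.540$ |

For $q\le0.05$ we have $F\le q^2(1+0.04q)$, so (a) completes (b).

For $\theta\le0.3$, use the Bhattacharyya bound $1-C(r)\le e^{-r/2}$ with $e^{-r/2}=\theta^2$. It gives $1-\Psi\le\theta^2\log_2(2/\theta)\le0.83\,\theta$, which completes (c). ∎

Finally, consider small $q$ in (8). We have $|\Omega(m)-\Omega(a)|=O(|t|)$. By hypercontractivity, $E|t|^3\le[v_0\xi(2q)]^{3/2}=o(\xi(q))$. Hence

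$$j(q)\sim\Gamma\xi(q),\qquad\Gamma=\frac{v_0\Omega(a)}{G(a)}=\frac{\delta^2v_0}{2p(1-p)G(a)}.$$

A code that attains the limit must therefore satisfy

$$W_1=0,\qquad\Gamma W_2\le\gamma. \tag{9}$$

For the window, $v_0W_2=2k^2\phi(k)^2$, and the second condition is exactly (AT).

## VI. TWO AND THREE THRESHOLDS

### A. The window

We show that the window attains the limit if $a\le0.47$, and also if $a>0.47$ and (AT) holds. This proves Theorem 2(i). Note that $k\le\Phi^{-1}(3/4)=0.6744\ldots$, and that $k\le1.35a$ by convexity.

First we claim

$$W_2\le0.736\,a. \tag{10}$$

Put $S=a/(2k\phi(k))=\int_0^1e^{k^2(1-\omega^2)/2}d\omega\ge1+k^2/3$. Then

$$\frac d{dk}\ln\frac{W_2}a=\frac{2\phi(k)}{1-a}-2k+\frac2k\Big(1-\frac1S\Big)\ge\frac{2\phi(k)}{1-a}-1.43k.$$

The quantity $k(1-a)/(2\phi(k))=\int_0^\infty e^{-\omega-\omega^2/2k^2}d\omega$ increases with $k$ and is below $0.54$ at $a=1/2$. The derivative is therefore positive. At $a=1/2$ we have $W_2/a=0.7350\ldots$, which proves (10).

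For the window, the sum in (7) is $2[e^{-k^2/(1+\cos\omega)}-e^{-k^2/(1-\cos\omega)}]$. It decreases with $\omega$, so

$$(1-\xi)/\theta\ \text{ is non-decreasing in }q. \tag{11}$$

Differentiate (7) and put $\rho=k^2q/(1-q^2)$. Since $\sinh\rho\le\rho e^{\rho^2/6}$,

$$\xi'=W_2F'e^{-q\rho}\frac{\sinh\rho}\rho\le W_2F'\exp\Big[-q\rho\Big(1-\frac{k^2}{6(1-q^2)}\Big)\Big]. \tag{12}$$

In particular, $\xi\le W_2F$ whenever $k^2\le6(1-q^2)$.

*The range $q\le0.7$.* Lemma 4 and (10) give

$$j\le\tfrac13(0.736)(1+a)F.$$

For $a\le0.47$ the coefficient is at most $0.36064<\gamma$, and Lemma 5(b) covers the whole range. For $a>0.47$ it is at most $0.368$, which covers $[0.05,0.7]$.

*The range $q\le0.05$, when $a>0.47$.* Only here do we use (AT). Put $\sigma=\sqrt{1-q}$, $K=k/\sigma$ and $z=\sqrt qZ/\sigma$. Then

$$m(z)=e^{-z^2/2}\int_{-K}^K\phi(u)\cosh(uz)\,du\ge m(0)e^{-z^2/2}.$$

For $z\ge0$ we also have

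$$0\le-m'(z)=2\phi(K)e^{-z^2/2}\sinh(Kz)\le2K\phi(K)z.$$

Thus $0\le m(0)-m\le\lambda Z^2$, where $\lambda=k\phi(k)q/\sigma^3\le0.232q$. Since $Em=a$, it follows that

$$-\lambda Z^2\le t\le\lambda,\qquad m\ge0.47e^{-Z^2/38},\qquad1-m\ge0.488.$$

Consequently $1/v_\omega\le4.4e^{Z^2/38}$. We also have $v_0-v_\omega\le\omega^2t^2+0.06\,\omega t_-$, where $t_-=\max(-t,0)$. The definition of $\Omega$ now yields

$$\frac{\Omega(m)}{\Omega(a)}\le1+4.4e^{Z^2/38}\Big(\frac{t^2}6+0.02\,t_-\Big).$$

From $E[Z^{2n}e^{Z^2/38}]=(2n-1)!!\,(19/18)^{n+1/2}$ we obtain

$$E[t^4e^{Z^2/38}]\le135\lambda^4,\qquad E[t_-^3e^{Z^2/38}]\le18.2\lambda^3.$$

Use (8), $\Gamma W_2\le\gamma$, and $\lambda^2/(v_0W_2)=q^2/(2\sigma^6)\le0.584q^2$. These give

$$\frac j\gamma\le F+4.4\,(0.584q^2)(22.5\lambda^2+0.364\lambda)\le F+0.38q^3\le q^2(1+0.42q).$$

Hence $j\le\Psi$ by Lemma 5(a).

*The range $q\ge0.7$.* Since $m\le2\Phi(k/\sigma)-1\le a/\sigma$, we have $v\le\min(v_0/\sigma,1/4)$. By Lemmas 4 and 5(c), it suffices to prove

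$$\max(\sigma,4v_0)^{1/3}(1-\xi)\ge0.9\,\theta. \tag{13}$$

In this range $\sigma\le0.548$ and $\theta\le1.46\sigma$.

Suppose first that $\sigma\ge4v_0$. Then $a\le0.164$ and $a\le0.3\sigma$, so $k^2\le6(1-q^2)$. Together with $F\le2/(\sigma\sqrt{1.7})-2$, this gives $\xi\le0.736aF\le0.34-0.44\sigma$. The left side of (13) is then at least

$$(0.66+0.44\sigma)\sigma^{1/3}\ge1.34\sigma\ge0.9\,\theta.$$

If $\sigma<4v_0$, then (11) allows us to decrease $q$ until either $\sigma=4v_0$ or $q=0.7$. The first case has just been treated. In the second, $a\ge0.16$ and $0.9\theta<0.716$.

For $0.16\le a\le0.47$ we have $\xi(0.7)\le0.59a$. The function $(4v_0)^{1/3}(1-0.59a)$ is log-concave and exceeds $0.72$ at both endpoints, so (13) holds.

For $a>0.47$ we have $0.394\le k^2\le0.455$. The exponential in (12) is then at most $(1-q^2)^{1/3}$ on $[0,0.7]$. Hence

$$\xi(0.7)\le6W_2(0.51^{-1/6}-1)<0.27,$$

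and the left side of (13) exceeds $0.998\times0.73>0.72$.

Thus $j\le\Psi$ on all of $[0,1]$, and Lemma 3 applies. ∎

### B. Failure of two thresholds

Suppose that (AT) fails. By (9) the window does not attain the limit, so Sec. VI A forces $a>0.47$.

Let $f$ have at most two thresholds and attain the limit. It must satisfy $Ef(Z)=a$ and $W_1=0$. By (6), it then has exactly two thresholds, placed symmetrically. The only candidate other than the window is $\mathbf 1\{|u|>k'\}$, with $2\Phi(k')-1=1-a$.

Here $k\le k'<1$, and $z\phi(z)$ increases on $[0,1]$. This candidate therefore has a value of $W_2$ at least as large as that of the window, and it too violates (9). This proves Theorem 2(ii). ∎

### C. Three thresholds

Again $a>0.47$, so $|b|\le0.076$. The function in Theorem 2(iii) has mean $\Phi(b)=a$. Since $\phi(\ell)=\phi(b)/2$ and $\phi(b)^2/v_0\le0.64$, formula (6) gives

$$W_1=0,\qquad W_2+W_4\le0.004,\qquad W_3\le0.64\,(2\ln2)^2/6\le0.205.$$

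As the $W_n$ sum to one, $\xi\le0.004q^2+0.205q^3+0.791q^5$. For $q\le0.7$, Lemmas 4 and 5(b) then yield

$$j\le1.05\,\xi\le q^2(0.156+0.582q^2)\le\gamma q^2(1+\tfrac34q^2)\le\gamma F\le\Psi.$$

For $q\ge0.7$ we use (7). The three diagonal terms sum to at least $1.87$, and the terms coupling $\ell$ with $-\ell$ are positive. Since $(\ell-|b|)^2\ge1.2$, the four remaining terms have total absolute value at most $4e^{-0.6/\sin^2\omega}$.

This last function is increasing. Its mean over $[0,\theta]$ is thus at most its mean over $[0,0.8]$, and an upper Riemann sum with step $0.1$ bounds that mean by $0.4$. Hence $1-\xi\ge(2/\pi)(1.47)\theta$. Lemma 4 with $v_1=1/4$ gives

$$1-j\ge0.998\,(1-\xi)\ge0.93\,\theta\ge1-\Psi.$$

Lemma 3 now proves Theorem 2(iii). ∎

## VII. SUMMARY AND DISCUSSION

We have determined how non-monotonic a randomly drawn perceptron code must be. With one threshold, no choice of pattern distribution reaches the rate-distortion function. This includes weights with any number of binary digits, since these amount to Ising weights with tied pattern coordinates. With Gaussian patterns, two thresholds suffice exactly when (AT) holds, and three suffice in the remaining cases.

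The AT line of [1] is thus the true boundary of optimality for the window. No first-order transition intervenes on its stable side. On its unstable side the limit is missed, although the simulations of [1] did not resolve the difference. Mirror symmetry is not essential: the function of Sec. VI C lacks it, but satisfies the necessary condition $W_1=0$.

The constant in Theorem 1 is small, and we have not estimated it. That theorem does not cover individually chosen or mutually dependent patterns. Some hypothesis of this kind is needed, since the units $\mathbf 1\{s_\mu>0\}$ are optimal at $p=1/2$, $D=0$. Finally, Theorem 2 concerns optimal encoding and makes no claim about its computational cost.
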